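# Invariant Kalman Filtering with Exact Constraints and Noisy Inputs: Spurious Information and a Small-Noise Optimal Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Iterated Invariant Extended Kalman Filter (IterIEKF) locks in a noise-free constraint during one update. We determine what happens when the constraint is applied at every step and the filter is propagated with noisy input readings. We consider group-affine dynamics on a matrix Lie group, a deterministic motion over a finite horizon, and an exact measurement of one fixed body vector. In the limit of fast sampling, small noise and small initial error, with a positive definite tuning, we obtain closed equations for the reported and the actual error covariances. When the variance of one input reading stays fixed, a correctly tuned IterIEKF is calibrated if and only if the stabilizer algebra of the measured vector is an ideal. The same holds for the iterated EKF on Lie groups. An update with the opposite handedness and a frozen gain is, when correctly tuned, calibrated and locally minimax for every group and every ratio of noise to sampling period. For a crane hook on a cable of fixed length, where the input noise is degenerate, this update comes arbitrarily close to the minimax risk in the same limit. By contrast, at a fixed noise density and for every fixed tuning, the attitude covariance of the IterIEKF on the crane vanishes with the sampling period, although the heading is unobservable.

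## I. Introduction

The Extended Kalman Filter (EKF) must often account for facts that are known with certainty: a joint does not come apart, a foot does not slip, a cable has a given length. The usual device is to process the constraint as a measurement without noise. For linear systems this is well understood [1]. For nonlinear systems, linearization creates difficulties [2] that iterating the update [3] does not remove by itself.

Geometric methods address part of the problem. The Invariant EKF (IEKF) has state and output Jacobians that do not depend on the estimate, which gives it stability and consistency properties [4], [5]. Goffin, Barrau, Bonnabel, Brüls and Sacré [6] combined it with Gauss-Newton iterations. They proved that the resulting IterIEKF places its whole belief on the set defined by a noise-free invariant measurement, and that an immediate further update keeps it there. The filter has since been applied to articulated bodies and legged robots [7], [8].

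These guarantees concern a single instant. In applications the constraint is applied at the rate of an Inertial Measurement Unit (IMU), whose noisy readings enter the Jacobian of the dynamics. The present note asks whether the filter remains statistically correct over time. For a deterministic motion on a finite horizon, we obtain four results.

1. With fast sampling, small noise, small initial error and a positive definite tuning, we find the limit laws of four iterated filters (Theorem 1). This gives a necessary and sufficient algebraic condition for each to report its true covariance (Corollary 1). The IterIEKF violates the condition already for a vector measured on $SO(3)$.
2. In the same limit, and with a correct tuning, a mirrored filter always reports its true covariance, and no estimator has a smaller local risk (Theorem 2). Theorem 4 extends this, up to an arbitrarily small loss, to the crane of [6] with a fixed cable length.
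3. Without any smallness assumption on the noise, the covariance of the IterIEKF collapses in explicit directions as the sampling rate grows. A fixed regularizing measurement covariance does not prevent this (Theorem 3).
4. The iterated EKF on Lie groups (LG-IterEKF) of [9] does not inherit the unobservability consistency of the IEKF (Proposition 2). This question was left open in [6].

The mechanism has antecedents. Navigation engineers have long used error models whose system matrix does not contain the measured specific force [10], [11], and IMU noise in left-invariant Jacobians is noted in [12]. Statisticians distinguish noise in a recorded regressor from noise in the true one [13]. Spurious information caused by estimate-dependent Jacobians is also well documented [14], but the Jacobians of the IterIEKF do not depend on the estimate. Small-noise efficiency of the EKF was studied in [15] for nondegenerate observation noise. Finally, [16], [17] show that a covariance reset makes the left and right filters identical. In our setting, the reset divides the spurious information by four and does not remove it. We are not aware of earlier limit laws or optimality results for invariant filters with exact constraints and noisy inputs.

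Section II defines the filters. Section III derives their properties. Section IV treats the crane. Two longer proofs are given in the appendices. Unless stated otherwise, IterIEKF means the left-invariant filter of [6].

## II. The Mirrored Invariant EKF (MirIEKF)

### A. Systems driven by measured inputs

Let $G\subset GL_N(\mathbb R)$ be a closed matrix Lie group with Lie algebra $\mathfrak g$. We use the same symbol for an element of $\mathfrak g$ and its coordinate vector. Let $h$ be the sampling period, $t_f$ a fixed horizon and $\bar k=t_f/h$. The state and the measurement obey

$$\chi_{k+1}=\Gamma\,\phi(\chi_k)\exp(hu_k),\qquad y_k=\chi_kd. \tag{1}$$

The vector $d$ is fixed. The element $\Gamma\in G$ and the automorphism $\phi$ are known and may depend on $h$. A constraint corresponds to a constant $y_k$. The filter does not receive $u_k$, but the reading

$$\tilde u_k=u_k+\frac{\varepsilon}{\sqrt h}\,w_k,\qquad w_k\sim\mathcal N(0,W)\ \text{independent}. \tag{2}$$

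Thus $\varepsilon^2W$ is the noise density, and one reading has covariance $\kappa_hW$, where $\kappa_h=\varepsilon^2/h$.

The following assumption holds throughout.

**Assumption 1.** The true trajectory is deterministic and stays in a fixed compact set. As $h\to0$, we have $\max_k|u_k-u(kh)|\to0$ for a continuous function $u$, and the differential of $\phi$ at the identity is $\Phi=I+hA_0+o(h)$.

This describes a sensor carried along a given motion. It differs from the design model of [6], in which the inputs are known and independent noise moves the true state. The two models give the same errors for a linear Kalman filter, but not on a Lie group.

### B. The IterIEKF equations

The left error $\xi$ is defined by $\chi=\hat\chi\exp(\xi)$. With a tuning matrix $Q$, the propagation is

$$\begin{aligned}\hat\chi_{k+1|k}&=\Gamma\phi(\hat\chi_{k|k})\exp(h\tilde u_k),\\ P_{k+1|k}&=F_kP_{k|k}F_k^T+\varepsilon^2hQ,\qquad F_k=\mathrm{Ad}_{\exp(-h\tilde u_k)}\Phi .\end{aligned}\tag{3}$$

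We omit the noise Jacobian $I+O(h|\tilde u_k|)$, which would only add to remainders already present in the proofs.

The output Jacobian is $H\xi=\xi d$. Its kernel $\mathfrak s$, the stabilizer algebra of $d$, is a Lie subalgebra [6]. Write $\Sigma=P_{k+1|k}$ and $y'=\hat\chi_{k+1|k}^{-1}y_{k+1}$. The updated state is $\hat\chi_{k+1|k}\exp(\delta)$, where $\delta$ is the maximum a posteriori (MAP) correction

$$\delta\in\operatorname{argmin}\{\delta^T\Sigma^{-1}\delta:\ \exp(\delta)d=y'\}. \tag{4}$$

We take the Gauss-Newton iterations to have reached their target (4). The proofs apply equally to any stationary point of (4) in a fixed small neighborhood of $0$. The updated covariance is

$$\mathcal C(\Sigma):=\Sigma-\Sigma H^T(H\Sigma H^T)^\dagger H\Sigma .$$

We also study two variants. The adapted LG-IterEKF [6], [9] updates the covariance with the last Gauss-Newton Jacobian, and then transports it by the right Jacobian $\mathcal J_r(\delta)$. The *right IterIEKF* reads the measurement as $d=\chi_k^{-1}y_k$, which is possible because it is exact, and uses the error $\chi=\exp(\zeta)\hat\chi$.

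### C. The MirIEKF equations

The proposed filter also uses the right error. It iterates only to satisfy the constraint, and it never relinearizes. Reusing a single gain in this way is close to the left-handed scheme of [18].

**Algorithm 1 (MirIEKF).** At each step, with $\bar P$ the covariance of the right error and $\bar F=\mathrm{Ad}_\Gamma\Phi$:

1. Set $\hat\chi\leftarrow\Gamma\phi(\hat\chi)\exp(h\tilde u_k)$.
2. Set $\bar P\leftarrow\bar F\bar P\bar F^T+\varepsilon^2h\,\mathrm{Ad}_{\hat\chi}Q\,\mathrm{Ad}_{\hat\chi}^T$.
3. Define $\bar H\zeta=\zeta y_{k+1}$ and $\bar K=\bar P\bar H^T(\bar H\bar P\bar H^T)^\dagger$.
4. Starting from $\zeta=0$, repeat $\zeta\leftarrow\zeta+\bar K\big(y_{k+1}-\exp(\zeta)\hat\chi d\big)$ until convergence.
5. Set $\hat\chi\leftarrow\exp(\zeta)\hat\chi$ and $\bar P\leftarrow(I-\bar K\bar H)\bar P$.

From now on all filters are expressed in the left error, through $\zeta=\mathrm{Ad}_{\hat\chi}\xi$.

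**Proposition 1.** *All four filters propagate according to (3). Suppose that $\Sigma\succ0$ and that the update reaches the constraint with a small enough correction $\delta$. Then*

$$\exp(\delta)d=y',\qquad \delta\in\Sigma M^T\mathfrak s^\perp,\qquad P_{k+1|k+1}=\mathcal C(T\Sigma T^T), \tag{5}$$

*with the following matrices.*

| Filter | $T$ | $M$ | $\lambda$ | $\mu$ |
|---|---|---|---|---|
| IterIEKF | $I$ | $\mathcal J_r(\delta)$ | $1$ | $1/2$ |
| LG-IterEKF | $\mathcal J_r(\delta)$ | $\mathcal J_r(\delta)$ | $1/2$ | $1/2$ |
| Right IterIEKF | $\mathrm{Ad}_{\exp(-\delta)}$ | $\mathcal J_r(\delta)$ | $0$ | $1/2$ |
| MirIEKF | $\mathrm{Ad}_{\exp(-\delta)}$ | $\mathrm{Ad}_{\exp(-\delta)}$ | $0$ | $0$ |

*For $(X,c)=(T,\lambda)$ or $(M,\mu)$, we have $X\delta=\delta$ and*

$$X=\mathrm{Ad}_{\exp(-\delta)}+c\,\mathrm{ad}_\delta+c\,O(|\delta|^2). \tag{6}$$

*Proof.* Since $\Phi\,\mathrm{Ad}_{\hat\chi}=\mathrm{Ad}_{\phi(\hat\chi)}\Phi$, the change of error turns steps 1 and 2 into (3). It also turns the right MAP problem into (4). The constraint set of (4) has tangent space $\mathcal J_r(\delta)^{-1}\mathfrak s$. Hence, for the three MAP filters, the middle condition in (5) is the Lagrange condition.

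A noise-free Riccati update conditions the Gaussian on the kernel of the Jacobian it uses. This kernel is $\mathfrak s$ for the IterIEKF, $\mathcal J_r(\delta)^{-1}\mathfrak s$ for the LG-IterEKF, and $\mathrm{Ad}_{\exp\delta}\mathfrak s$ for the two right-handed filters. For the last two, passing to the left error at the new estimate multiplies by $\mathrm{Ad}_{\exp(-\delta)}$. This gives $T$. The MirIEKF correction lies in the range of its gain, which is $\Sigma(\mathrm{Ad}_{\exp\delta}\mathfrak s)^\perp$. This gives $M$. The last claims follow from the power series of $X$ in $\mathrm{ad}_\delta$. ∎

## III. Theoretical Properties of the Filters

In Subsections A to C we assume $Q\succ0$. We choose the basis of $\mathfrak g$ so that $Q=I$ and the first basis vectors span $\mathfrak s$. Subscripts $s$ and $m$ denote components in $\mathfrak s$ and in $\mathfrak m=\mathfrak s^\perp$. We scale the error and the covariance as

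$$\chi_k=\hat\chi_{k|k}\exp(\varepsilon e_k),\qquad P_{k|k}=\varepsilon^2\operatorname{diag}(\Pi_k,0).$$

The filter starts from a correct belief that is compatible with the first measurement. That is, $e_0\in\mathfrak s$ has law $\mathcal N(0,\Pi_0)$, with $\Pi_0\succ0$, and is independent of the $w_k$.

### A. Properties of one step

The error dynamics along the true motion are governed by

$$\mathcal A(t)=A_0-\mathrm{ad}_{u(t)},\qquad A=\mathcal A_{ss},\qquad C=\mathcal A_{ms}.$$

The matrix $C$ measures how fast an error in $\mathfrak s$ leaves the constraint. It is the real source of information.

The input noise acts through the isotropy representation of $\mathfrak s$ on $\mathfrak m$. For $\xi\in\mathfrak s$ and $w\in\mathfrak g$, put

$$\rho(\xi)w_m=[\xi,w]_m=:\Lambda(w)\xi .$$

The bracket component depends only on $w_m$ because $\mathfrak s$ is a subalgebra. For $w\sim\mathcal N(0,W)$, define

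$$B=\mathbb E\,\Lambda(w)^T\Lambda(w),\qquad \beta=\mathbb E\,\Lambda(w)^Tw_m,\qquad B'=\operatorname{Cov}\big(\Lambda(w)^Tw_m\big).$$

When $W=Q$, the Gaussian moment formulas give

$$\xi^TB\xi=\|\rho(\xi)\|_F^2,\qquad \xi^T\beta=\operatorname{tr}\rho(\xi),\qquad \xi^TB'\xi=\tfrac12\|\rho(\xi)+\rho(\xi)^T\|_F^2. \tag{7}$$

We need a convention for remainders at step $k$. The symbol $O(r)$ denotes a term bounded by a constant times $r(1+|w_k|)^q$, for some fixed $q$. The symbol $o(r)$ denotes the same with a constant that tends to zero as $\varepsilon,h\to0$. The symbol $\bar o$ denotes a term that tends to zero and *does not depend on $w_k$*. All bounds are uniform in $k$, and may depend on the number $L$ below.

**Lemma 1.** *Let $e_k\in\mathfrak s$, $|e_k|\le L$, $\|\Pi_k\|\le L$ and $|w_k|\le\log(1/h)$. Assume that $\kappa_h$ is bounded, unless the filter is the MirIEKF. For small $\varepsilon$ and $h$, the update is well defined, (5) holds, and $e_{k+1}\in\mathfrak s$.*

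*Drop the index $k$, and put $\theta=\varepsilon\sqrt h$ and $Z_c=C+c\sqrt{\kappa_h}\,\Lambda(w)$. Then*

$$e_{k+1}-e=(I+\bar o)\Big[\sqrt h\big((\Pi Z_\mu^T+\bar o)w_m-w_s\big)+h(A-\Pi Z_\mu^TC)e\Big]+o(h), \tag{8}$$

$$\Pi_{k+1}-\Pi=h\big(A\Pi+\Pi A^T+I-\Pi Z_\lambda^TZ_\lambda\Pi\big)+\Theta\Pi+\Pi\Theta^T+o(h), \tag{9}$$

*where $\Theta=-(\mathrm{ad}_{\theta w+(1-\lambda)\delta})_{ss}$ and*

$$\delta_m=-\theta w_m+o(h),\qquad \delta_s=-\theta(\Pi Z_\mu^T+\bar o)w_m+o(h). \tag{10}$$

The proof is in Appendix A. Equation (9) shows the mechanism. The Riccati equation uses $Z_\lambda$ in place of $C$, so that for $\lambda\neq0$ it counts sensor noise as excitation.

### B. Reported and actual covariances

**Theorem 1.** *Let $\varepsilon,h\to0$. For the three MAP filters, assume $\kappa_h\to\kappa<\infty$. For the MirIEKF, no relation between $\varepsilon$ and $h$ is required, and the terms containing $\kappa$ below are absent.*

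*(a) If $\mu\beta=0$, the process $(e_k,\Pi_k)$, indexed by $t=kh$, converges in law on $[0,t_f]$ to $(e(t),\Pi(t))$. Here $e$ is a centered Gaussian process with $\operatorname{Cov}e(t)=V(t)$, and*

$$\dot\Pi=A\Pi+\Pi A^T+I-\Pi\big(C^TC+\kappa\lambda^2B\big)\Pi, \tag{11}$$

$$\dot V=\bar AV+V\bar A^T+\operatorname{Cov}(\Pi C^Tw_m-w_s)+\kappa\mu^2\,\Pi B'\Pi, \tag{12}$$

*with $\bar A=A-\Pi C^TC$ and $V(0)=\Pi(0)=\Pi_0$.*

*(b) If $\kappa\mu\beta\ne0$, then $\max_k|e_k|\to\infty$ in probability.*

*Proof.* Replace $w_k$ by zero whenever $|w_k|>\log(1/h)$. With probability tending to one, this changes nothing. The law stays symmetric, and its moments change by less than any power of $h$. Stop the process when $|e_k|$ or $\|\Pi_k\|$ first exceeds $L$, so that Lemma 1 applies.

(a) We have $\mathbb EZ_c=C$ and $\mathbb EZ_c^TZ_c=C^TC+c^2\kappa_hB$. Also $\mathbb EZ_\mu^Tw_m=\mu\sqrt{\kappa_h}\beta=0$. The terms $\bar o$ do not depend on $w_k$. Hence, given the past, the increment (8) has mean $h(A-\Pi C^TC)e+o(h)$. Odd and even functions of $w$ are uncorrelated, so its covariance is

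$$h\big[\operatorname{Cov}(\Pi C^Tw_m-w_s)+\kappa\mu^2\Pi B'\Pi\big]+o(h).$$

By (10), $\Theta$ has conditional mean $o(h)$ and second moment $O(\theta^2+h^2)=o(h)$. The increment (9) therefore has mean $h$ times the right side of (11), up to $o(h)$, and variance $o(h)$. Both increments have fourth moments $O(h^2)$.

We now use the diffusion approximation theorem [19, Ch. 7, Thm. 4.1]. Suppose that, up to the exit time from each ball, the increments of an adapted sequence have conditional mean $hb+o(h)$, covariance $ha+o(h)$ and fourth moment $O(h^2)$, where $a,b$ are continuous functions of time and state. Then the sequence converges in law to the diffusion with coefficients $(a,b)$, provided this diffusion is unique and does not explode.

Here the limit consists of the Riccati equation (11), whose solution is bounded and positive definite, and a linear stochastic equation for $e$ with deterministic coefficients. The covariance of $e$ satisfies (12).

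(b) Take $L>\|\Pi_0\|+1$ and run $n=\lfloor r/\sqrt h\rfloor$ steps, with $r$ fixed. Since $\theta=O(h)$, the total change in $\Pi_k$ is $O(nh)\to0$ in mean. The martingale part of $e_k$ has variance $O(nh)\to0$. The conditional mean of (8) is $\sqrt h(\mu\sqrt\kappa\,\Pi_k\beta+o(1))$.

Thus, unless the process has been stopped, $e_n-e_0$ approaches $r\mu\sqrt\kappa\,\Pi_0\beta$ in probability. For large $r$ this vector has norm above $2L$. So $|e_k|$ exceeds $L$ with probability tending to one. ∎

**Definition 1.** A filter is *calibrated* if the convergence in Theorem 1(a) holds with $V=\Pi$.

Let $\Pi_\star$ denote the solution of (11) with $\lambda=0$.

**Corollary 1.** *Let $W=Q$. For the MAP filters, let $0<\kappa<\infty$.*

1. *The IterIEKF and the LG-IterEKF are calibrated if and only if $\mathfrak s$ is an ideal of $\mathfrak g$.*
2. *The right IterIEKF is calibrated if and only if every $\rho(\xi)$ is skew-symmetric.*
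3. *The MirIEKF is always calibrated, with $V=\Pi=\Pi_\star$.*

*Whenever $\mu\beta=0$, we have $\Pi\preceq\Pi_\star\preceq V$. If we only assume $W\preceq Q$, the MirIEKF satisfies $V\preceq\Pi$.*

*Proof.* For $W=Q$, the covariance term in (12) equals $I+\Pi C^TC\Pi$. Subtracting (11) from (12) gives

$$\tfrac{d}{dt}(V-\Pi)=\bar A(V-\Pi)+(V-\Pi)\bar A^T+\kappa\,\Pi(\lambda^2B+\mu^2B')\Pi .$$

As $\Pi\succ0$, we have $V=\Pi$ exactly when $\lambda^2B+\mu^2B'=0$.

By (7), $B=0$ means $\rho=0$, that is, $[\mathfrak s,\mathfrak g]\subset\mathfrak s$. Likewise, $B'=0$ means that $\rho$ is skew. The first condition implies the second, and the second implies $\beta=0$. When $\mu\beta\ne0$, Theorem 1(b) rules out calibration. This proves the three statements.

The difference $V-\Pi_\star$ obeys the same linear equation with source $(\Pi-\Pi_\star)C^TC(\Pi-\Pi_\star)+\kappa\mu^2\Pi B'\Pi\succeq0$. The inequality $\Pi\preceq\Pi_\star$ is the usual comparison of Riccati equations. Finally, $W\preceq Q$ can only decrease the covariance term in (12). ∎

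The condition in the second statement says that the transverse noise is isotropic under the stabilizer. Both features of Algorithm 1 are therefore needed in general. Reversing the handedness removes $B$, and freezing the gain removes $\beta$ and $B'$.

*Illustration on $SE(2)$.* A planar vehicle moves at constant speed $v>0$, and its position is measured exactly. It carries a gyroscope and a velocity sensor with independent isotropic noise. Choose units so that $W=Q=I$. Then $\kappa$ is the variance of one velocity reading along each axis.

The algebra $\mathfrak s$ is the heading direction, and $A=0$, $C^TC=v^2$, $B=2$, $B'=\beta=0$. The equilibria of (11) and (12) are $\Pi=(v^2+2\kappa\lambda^2)^{-1/2}$ and $V=(1+v^2\Pi^2)/(2v^2\Pi)$. Hence

$$\frac V\Pi=1+r,\qquad \frac V{\Pi_\star}=\frac{1+r}{\sqrt{1+2r}},\qquad r=\frac{\lambda^2\kappa}{v^2}.$$

The effect is small when the speed is well above the noise of one reading. At low speed, both the overconfidence and the loss of accuracy are unbounded for $\lambda>0$, although the heading is observable.

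### C. Optimality of the MirIEKF

We now compare the MirIEKF with all estimators, recursive or not.

**Definition 2.** A *local family* consists of solutions $(\chi^a,u^a)$ of (1), indexed by $a\in\mathbb R$, with the same outputs as $\chi$. We require $\log(\chi_k^{-1}\chi_k^a)$ and $u_k^a-u_k$ to be $O(\varepsilon)$, uniformly in $k$ and in bounded $a$. Fix $\ell\in\mathfrak s\setminus\{0\}$ and put

$$\psi_a=\varepsilon^{-1}\ell^T\log(\chi_{\bar k}^{-1}\chi^a_{\bar k}).$$

An estimator $\hat\psi$ is any function of $\hat\chi_{0|0}$, the $\tilde u_k$ and the $y_k$. Its *local risk* is the supremum, over local families, of

$$\lim_{L\to\infty}\ \liminf_{\varepsilon,h\to0}\ \sup_{|a|\le L}\mathbb E_a\min\{L,(\hat\psi-\psi_a)^2\},$$

where $\mathbb E_a$ means that the data are generated from $\chi^a$.

A filter defines an estimator by substituting $\hat\chi_{\bar k|\bar k}$ for $\chi^a_{\bar k}$ in $\psi_a$. Theorem 1 applies along any bounded sequence of values of $a$, with the same limit. The MirIEKF therefore has local risk $\ell^TV(t_f)\ell$.

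For a path $\zeta$ in $\mathfrak s$, put

$$\mathcal D\zeta=\dot\zeta-\mathcal A\zeta,\qquad J_W(\zeta)=\zeta(0)^T\Pi_0^{-1}\zeta(0)+\int_0^{t_f}(\mathcal D\zeta)^TW^\dagger\,\mathcal D\zeta\,dt .$$

**Lemma 2.** *Let $\zeta$ be a nonzero $C^1$ path in $\mathfrak s$. Suppose that a local family satisfies, uniformly in $k$ and in bounded $a$,*

$$\log(\chi_k^{-1}\chi^a_k)=a\varepsilon\big(\zeta(kh)+o(1)\big),\qquad u^a_k-u_k=a\varepsilon\big(\mathcal D\zeta(kh)+o(1)\big)\in\operatorname{Im}W. \tag{13}$$

*Then every estimator has local risk at least $(\ell^T\zeta(t_f))^2/J_W(\zeta)$.*

*Proof.* The outputs do not depend on $a$. The variables $\sqrt h(\tilde u_k-u_k)/\varepsilon$ are independent Gaussians with covariance $W$ and means $a\sqrt h(\mathcal D\zeta(kh)+o(1))\in\operatorname{Im}W$. Deleting the $o(1)$ terms changes their joint law by a relative entropy $\sum_ko(h)\to0$.

The initial estimate provides

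$$\varepsilon^{-1}\log(\chi_0^{-1}\hat\chi_{0|0})=\varepsilon^{-1}\log\big(\chi_0^{-1}\chi_0^a\exp(-\varepsilon e_0)\big)\in\mathfrak s.$$

As a function of $e_0$, this converges locally in $C^1$ to $a\zeta(0)-e_0$. Its law thus converges in total variation to $\mathcal N(a\zeta(0),\Pi_0)$.

Up to a vanishing error in total variation, the data therefore form a Gaussian shift model whose Fisher information tends to $J_W(\zeta)$. Also $\psi_a\to a\,\ell^T\zeta(t_f)$.

In the model $\mathcal N(a,1/J)$, consider the minimax risk for estimating $ca$ under a bounded symmetric loss that increases with the absolute error. As the range of $a$ grows, this risk tends to the expected loss of $\mathcal N(0,c^2/J)$ [20, Ch. 8]. Letting the truncation level grow gives the claim. ∎

**Theorem 2.** *Let $W=Q\succ0$, and let $\varepsilon,h\to0$ in any ratio. Every estimator has local risk at least $\ell^T\Pi_\star(t_f)\ell$, and the MirIEKF attains this value.*

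*Proof.* For a $C^1$ path $\zeta$ in $\mathfrak s$, the trajectories $\chi_k^a=\chi_k\exp(a\varepsilon\zeta(kh))$ have the same outputs as $\chi$. Their inputs satisfy

$$\exp(hu_k^a)=\exp(hu_k)\exp\big(-a\varepsilon\,\mathrm{Ad}_{\exp(-hu_k)}\Phi\,\zeta(kh)\big)\exp\big(a\varepsilon\zeta(kh+h)\big).$$

Since $\mathrm{Ad}_{\exp(-hu_k)}\Phi=I+h\mathcal A+o(h)$, (13) holds.

Choose $\zeta$ by $\dot\zeta=(A+\Pi_\star^{-1})\zeta$ and $\zeta(t_f)=\Pi_\star(t_f)\ell$. Then $\mathcal D\zeta=(\Pi_\star^{-1}\zeta,-C\zeta)$, and (11) gives

$$\tfrac d{dt}\big(\zeta^T\Pi_\star^{-1}\zeta\big)=|\Pi_\star^{-1}\zeta|^2+|C\zeta|^2=|\mathcal D\zeta|^2.$$

Integrating, we obtain

$$J_Q(\zeta)=\ell^T\zeta(t_f)=\ell^T\Pi_\star(t_f)\ell. \tag{14}$$

Lemma 2 gives the lower bound, and Corollary 1 shows that it is attained. ∎

### D. Fixed noise and regularized measurements

In practice the exact measurement is often given a small covariance $N_k$, which enters the IterIEKF as $\hat N_k=\hat\chi_{k|k-1}^{-1}N_k\hat\chi_{k|k-1}^{-T}$. The next result covers this case. It requires neither small errors nor an invertible $Q$.

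**Theorem 3.** *Fix $\varepsilon>0$ and positive semidefinite matrices $W$, $Q$ and $P_{0|0}$. Run the left IEKF, or the IterIEKF with any number of iterations, with $\hat N_k\preceq\nu I$ for some $\nu\ge0$. Define the symmetric matrix $\Xi$ by $\xi^T\Xi\xi=\mathbb E|\xi wd|^2$, where $\xi wd$ is a matrix product and $w\sim\mathcal N(0,W)$. Then, for small $h$,*

$$\mathbb E\operatorname{tr}\big(\Xi P_{\bar k|\bar k}\big)\le c_1\big(h+\sqrt{\nu h}\big)^{1/2},$$

*with $c_1$ independent of $h$ and $\nu$.*

The proof is in Appendix B. The bound holds whether or not the system is observable.

### E. Unobservable directions and the iterated EKF on Lie groups

The question raised in [6] about the LG-IterEKF can be settled without taking a limit.

**Proposition 2.** *Consider the planar vehicle at rest at the origin, with an exact gyroscope, so that $W=Q=\operatorname{diag}(0,1,1)$. Start from the correct position, any heading, and $P_{0|0}=\operatorname{diag}(\pi_0,0,0)$ with $\pi_0>0$. For each of the three MAP filters, and for all $\varepsilon$ and $h$, the heading estimate never changes, while its reported variance obeys*

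$$\pi_k^{-1}=\pi_0^{-1}+\lambda^2\sum_{j<k}|w_j|^2 .$$

*Proof.* Write elements of $\mathfrak g$ as $(\vartheta,\varpi)\in\mathbb R\times\mathbb C$, and let $n=\theta w_k\in\mathbb C$ be the measured displacement. Then $\Sigma$ is the covariance of $(\vartheta,i\vartheta n+\theta w')$, where $\vartheta\sim\mathcal N(0,\pi_k)$ and $w'$ is an independent standard planar Gaussian.

The constraint in (4) reads $\varpi(e^{i\vartheta}-1)/(i\vartheta)=-n$. On this set the cost equals

$$\frac{\vartheta^2}{\pi_k}+\frac{|\varpi-i\vartheta n|^2}{\theta^2}=\frac{\vartheta^2}{\pi_k}+|w_k|^2\frac{(\vartheta/2)^2}{\sin^2(\vartheta/2)} .$$

Hence $\delta=(0,-n)$. As $\mathrm{ad}_\delta^2=0$, the covariance formula in (5) holds for every $n$, with $T=I-(1-\lambda)\mathrm{ad}_\delta$. So $T\Sigma T^T$ is the covariance of $(\vartheta,\lambda i\vartheta n+\theta w')$. Conditioning on the second component adds $\lambda^2|w_k|^2$ to $\pi_k^{-1}$. ∎

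In this example the data do not depend on the heading. The right IterIEKF keeps $\pi_k=\pi_0$, as the consistency theory of the IEKF predicts. The LG-IterEKF has $\pi_k\sim2/k$ almost surely. Writing it with the right error does not help: the identity $\mathcal J_l(\delta)=\mathrm{Ad}_{\exp\delta}\mathcal J_r(\delta)$ shows that this is the same filter, as in [16], [17].

## IV. Application of Engineering Interest

We return to the crane of [6], with a cable of constant length. The state is $\chi=(R,v,p)\in SE_2(3)$. The constraint is $p+Rl=0$, where $l\ne0$ is the cable vector in the hook frame, so $d=(l,0,1)$. In (1), take

$$\Gamma=(I,hg,0),\qquad \phi(R,v,p)=(R,v,p+hv),\qquad u=(\omega,f,0),$$

where $g$ is gravity, $\omega$ the angular rate and $f$ the specific force. These are the dynamics of [6], up to a term $O(h^2)$ in the velocity increment. The noise covariance $W=\operatorname{diag}(W_\omega,W_f,0)$, with $W_\omega,W_f\succ0$, is singular.

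Let $R(t)$ be any $C^3$ attitude motion. The true trajectory is

$$R_k=R(kh),\qquad p_k=-R_kl,\qquad v_k=(p_{k+1}-p_k)/h, \tag{15}$$

with the inputs that reproduce it. Assumption 1 holds. Writing $\xi=(\vartheta,\upsilon,\varpi)$, we have $\mathfrak s=\{\varpi=-\vartheta\times l\}$.

**Theorem 4.** *(a) Fix the noise density and any tuning of the IterIEKF, with measurement covariance $\nu I_3$, $\nu\ge0$. As $h\to0$, the attitude block of $P_{\bar k|\bar k}$ tends to zero in mean. Suppose further that the true motion is rotated about the vertical by an angle that has a density, and is independent of the noise and of the initial estimate. Then the probability that a reported attitude confidence ellipsoid, of any fixed level, contains the truth tends to zero.*

*(b) Run the MirIEKF with $Q=W+\alpha I$, $\alpha>0$, initialized as in Section III. Let $V_\alpha$ and $\Pi_\alpha$ be its limits at time $t_f$ as $\varepsilon,h\to0$. Then $V_\alpha\preceq\Pi_\alpha$. For each $\ell$, both $\ell^TV_\alpha\ell$ and $\ell^T\Pi_\alpha\ell$ converge, as $\alpha\to0$, to the infimum of the local risk over all estimators.*

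In (b), covariances are expressed in a basis that does not depend on $\alpha$.

*Proof.* (a) We have $|\xi wd|=|\vartheta\times(w_\omega\times l)|$. The vector $w_\omega\times l$ has a covariance of rank two, so $\xi^T\Xi\xi\ge c_2|\vartheta|^2$ for some $c_2>0$. Also $\hat N_k\preceq\nu I$. Theorem 3 gives the first claim.

A rotation about the vertical changes neither $u_k$ nor $y_k$, so the estimate is independent of its angle. Given the estimate, the angles for which the attitude error is at most $r$ lie in an arc of length $4r$. The probability of such an arc tends to zero with $r$, uniformly in its position. The second claim follows.

(b) Corollary 1 gives $V_\alpha\preceq\Pi_\alpha$. Let $\bar r=\limsup_{\alpha\to0}\ell^T\Pi_\alpha\ell$. It suffices to show that every estimator has local risk at least $\bar r$, since then $\bar r\le\ell^TV_\alpha\ell\le\ell^T\Pi_\alpha\ell$ for all $\alpha$. We may assume $\bar r>0$.

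By (14) and rescaling, there are paths $\zeta_\alpha$ in $\mathfrak s$ with

$$\ell^T\zeta_\alpha(t_f)=1,\qquad J_{W+\alpha I}(\zeta_\alpha)=1/(\ell^T\Pi_\alpha\ell).$$

Along a sequence realizing $\bar r$, these paths are bounded in $H^1$ by Gronwall's inequality. Let $\zeta$ be a weak limit. Then $\ell^T\zeta(t_f)=1$. Monotonicity in $\alpha$ and lower semicontinuity give $J_{W+\alpha'I}(\zeta)\le1/\bar r$ for every $\alpha'>0$. Letting $\alpha'\to0$, we find $\mathcal D\zeta\in\operatorname{Im}W$ almost everywhere and $J_W(\zeta)\le1/\bar r$.

For $\zeta=(\vartheta,\upsilon,\varpi)$, the conditions $\zeta\in\mathfrak s$ and $\mathcal D\zeta\in\operatorname{Im}W$ read

$$\varpi=-\vartheta\times l,\qquad \upsilon=\dot\varpi+\omega\times\varpi. \tag{16}$$

In particular, the part of $\vartheta$ orthogonal to $l$ lies in $H^2$. Approximate this part in $H^2$, and the part along $l$ in $H^1$, by smooth functions. Define the other components by (16). The resulting paths converge to $\zeta$ in $H^1$, so their costs and endpoints converge.

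Each of these paths satisfies (13). Indeed, apply (15) to the motion $R(t)\exp(a\varepsilon\vartheta(t))$. The constraint holds exactly, and the third input component is zero. The states and inputs are smooth functions of the attitude and of its difference quotients of order at most two. Expanding in $a\varepsilon$, with a remainder that is $O(\varepsilon^2)$ in $C^3$, gives the linearized state (16) and the linearized input $\mathcal D\zeta$, up to $o(1)$. Lemma 2 now gives the lower bound $\bar r$. ∎

## V. Conclusion

Compatibility with a noise-free measurement at each update does not ensure statistical consistency over time. When the inputs are measured with noise, the IterIEKF and the LG-IterEKF count that noise as excitation. In the small-noise limit with a fixed variance per reading and a correct positive definite tuning, they are calibrated only when the stabilizer algebra is an ideal. Under the same tuning, the MirIEKF is calibrated and locally minimax, however fast the sampling is relative to the noise.

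The positive results have limits. They concern a finite horizon, an exact measurement of a fixed vector, and an initial error of the order of the noise. For singular input noise, optimality is proved only for the crane, and only as the inflation $\alpha$ tends to zero after $\varepsilon$ and $h$. We have not treated systems in which noisy inputs act on both sides of the state, such as the relative poses of [7].

## Appendix A. Proof of Lemma 1

Since $|w|\le\log(1/h)$, terms that are $O(\sqrt h)$, and in particular $O(\theta)$, are uniformly small. For the MAP filters, $\theta=O(h)$.

### A. The predicted error

Put $\xi=\varepsilon e$ and $\Psi_0=\mathrm{Ad}_{\exp(-hu_k)}\Phi$. Define $x$ and $b$ by

$$\exp(h\tilde u_k)=\exp(hu_k)\exp(x),\qquad \exp(\Psi_0\xi)=\exp(b)\exp(\xi).$$

The Baker-Campbell-Hausdorff (BCH) formula gives $x=\theta w+O(\theta h)$ and $b=h\varepsilon(\mathcal Ae+\bar o)$. Put $\gamma=\exp(-x)\exp(b)=I+O(\theta)$ and $\Psi=\mathrm{Ad}_{\exp(-b)}\Psi_0$. Then

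$$\hat\chi_{k+1|k}^{-1}\chi_{k+1}=\gamma\exp(\xi),\quad y'=\gamma d,\quad F=\mathrm{Ad}_\gamma\Psi,\quad \Psi=I+h(\mathcal A+\bar o). \tag{17}$$

All the noise in $F$ is thus carried by the element $\gamma$ that moves the estimate off the constraint.

We use two elementary facts. First, for small $\eta\in\mathfrak g$,

$$\exp(\eta)d-d=(I+O(|\eta|))\,\eta d, \tag{18}$$

and $|\eta d|$ is comparable to $|\eta_m|$. Second, for $X$ near $I$,

$$\varepsilon^{-2}X\Sigma X^T=(XF)\operatorname{diag}(\Pi,0)(XF)^T+hXX^T. \tag{19}$$

Put $K_X=(X\Sigma X^T)_{sm}\big((X\Sigma X^T)_{mm}\big)^{-1}$. The subspace $X\Sigma X^T\mathfrak m$ is the graph of $K_X$. The $mm$ block of (19) is at least $hI/4$, so $K_X=O(1)$ whenever $(XF)_{ms}=O(h)$. Since $M\delta=\delta$, the middle condition in (5) is equivalent to

$$\delta_s=K_M\delta_m. \tag{20}$$

### B. The correction exists and is $O(\theta)$

*MAP filters.* The point $\log\gamma$ is feasible in (4). Its cost is $O(1)$, because $\Sigma\succeq\theta^2I$. A minimizer therefore exists. Since $\|\Sigma\|=O(\varepsilon^2)$, every minimizer is $O(\varepsilon)=O(\sqrt h)$, and hence satisfies (5).

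Let $\delta$ be any solution of the first two conditions in (5), in a fixed small neighborhood of $0$. By (17) and (18), $\delta_m=O(\theta)=O(h)$. Thus $\mathcal J_r(\delta)F=\mathcal J_r(\delta_s)+O(h)$. The matrix $\mathcal J_r(\delta_s)$ preserves the subalgebra $\mathfrak s$, so $(MF)_{ms}=O(h)$. Then (20) gives $\delta=O(\theta)$.

*MirIEKF.* Write $\hat\chi=\hat\chi_{k+1|k}$, which lies in a fixed compact set. In the left error, step 4 is

$$\delta\leftarrow\delta+\tilde K\hat\chi\big(y'-\exp(\delta)d\big),$$

where $\tilde H\delta=\hat\chi\delta y'$ and $\tilde K=\Sigma\tilde H^T(\tilde H\Sigma\tilde H^T)^\dagger$. The matrix $\tilde K\tilde H$ is the projection onto $\mathcal U=\operatorname{Im}\tilde K$ along $\ker\tilde H=\mathrm{Ad}_\gamma\mathfrak s$.

Take $X=\mathrm{Ad}_\gamma^{-1}$. Then $X\mathcal U$ is the graph of $K_X$, and $XF=\Psi$ gives $K_X=O(1)$. So the projection is $O(1)$. The nonzero singular values of $\tilde H=\hat\chi\gamma HX$ are bounded below. Hence $\tilde K=\tilde K\tilde H\tilde H^\dagger=O(1)$.

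The iteration maps $\mathcal U$ into itself. Its value at $0$ is $O(\theta)$, and its derivative along $\mathcal U$ is $O(\theta+|\delta|)$. It is therefore a contraction on a ball of radius $O(\theta)$, and converges.

At the fixed point, write $\exp(\delta)\gamma^{-1}=\exp(\eta)$. The residual $\hat\chi(\exp(\delta)d-y')=(I+O(\theta))\tilde H\eta$ lies in $\ker\tilde K=(\operatorname{Im}\tilde H)^\perp$. This forces $\tilde H\eta=0$. The residual therefore vanishes, and (5) holds.

### C. The expansions

The element $\exp(-\delta)\gamma$ fixes $d$. By (18), it equals $\exp(\sigma)$ with $\sigma\in\mathfrak s$. The BCH formula gives

$$\sigma=-\delta-\theta w+b+O(\theta^2+\theta h). \tag{21}$$

Taking the $\mathfrak m$ component, and using $\theta^2/\varepsilon=\varepsilon h$, we get

$$\delta_m/\varepsilon=-\sqrt h\,w_m+hCe+o(h). \tag{22}$$

Let $(X,c)$ be $(M,\mu)$ or $(T,\lambda)$. Recall that $\theta=O(h)$ if $c\neq0$. By (6) and (17),

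$$XF=\mathrm{Ad}_{\exp\sigma}\Psi+c\,\mathrm{ad}_\delta+c\,O(h^2).$$

The matrix $\mathrm{Ad}_{\exp\sigma}=I+O(\theta)$ preserves $\mathfrak s$, so its $ms$ block is exactly zero. Also $(\mathrm{ad}_\delta)_{ms}=-\Lambda(\delta)$, and $b$ does not depend on $w$. With (21), this gives

$$\begin{aligned}(XF)_{ms}&=h\big(Z_c+\bar o+O(\theta+h)\big),\\ (XF)_{ss}&=I+hA-(\mathrm{ad}_{\theta w+(1-c)\delta})_{ss}+o(h).\end{aligned}\tag{23}$$

Insert (23) and $XX^T=I+O(\theta)$ in (19). The $mm$ block becomes $h(I+O(\theta+h))$, and the $sm$ block becomes $h(\Pi Z_c^T+\bar o+O(\theta+h))$. For $X=T$, the Schur complement of the $mm$ block is $\Pi_{k+1}$. Since $\theta^2=o(h)$, it equals (9).

For $X=M$, we obtain $K_M=\Pi Z_\mu^T+\bar o+O(\theta+h)$. As $(\theta+h)\sqrt h=o(h)$, equations (20) and (22) yield

$$\delta_s/\varepsilon=-\sqrt h(\Pi Z_\mu^T+\bar o)w_m+h\Pi Z_\mu^TCe+o(h). \tag{24}$$

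Equations (22) and (24) imply (10).

Finally, (17) gives $\exp(\varepsilon e_{k+1})=\exp(\sigma)\exp(\xi)$. Hence $e_{k+1}\in\mathfrak s$ and

$$\varepsilon e_{k+1}=\xi+\mathcal J_l(\xi)^{-1}\sigma+O(\theta^2),\qquad \mathcal J_l(\xi)^{-1}=I+\bar o .$$

Substituting (24) and the $\mathfrak s$ component of (21) gives (8). ∎

## Appendix B. Proof of Theorem 3

Absorb $\varepsilon$ into $W$ and $Q$, and write $w_j=W^{1/2}\eta_j$ with $\eta_j$ standard Gaussian. Consider the auxiliary linear system

$$x_{j+1}=F_jx_j+\sqrt h\,v_j,\qquad z_j=x_jd+n_j,$$

where $x_0$, $v_j$ and $n_j$ are further independent centered Gaussians, with covariances $P_{0|0}$, $Q$ and $\nu I$.

The Riccati recursion is monotone in the covariance and in the measurement noise. Hence $P_{\bar k|\bar k}$ is at most the conditional covariance of $x_{\bar k}$ given all the $\eta_j$ and $z_1,\dots,z_{\bar k}$. Moreover, $\xi^T\Xi\xi=\sum_c|\xi cd|^2$, where $c$ runs over the columns of $W^{1/2}$. It therefore suffices to estimate each $x_{\bar k}cd$ from these data with the stated mean square error.

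We have $F_j=I-\sqrt h\,\mathrm{ad}_{w_j}+hr_j$, where $r_j$ depends only on $w_j$ and has bounded moments of all orders. Write $\|\cdot\|_q$ for the $L^q$ norm. The inequalities of Gronwall and Burkholder give $\|x_j\|_4=O(1)$ and $\|x_j-x_i\|_4=O(\sqrt{(j-i)h})$ for $i\le j$. Applying Burkholder's inequality once more,

$$x_j-x_i=\sqrt h\sum_{l=i}^{j-1}\big(v_l-[w_l,x_i]\big)+r_{ij},\qquad \|r_{ij}\|_4=O((j-i)h). \tag{25}$$

Let $b=\lceil\max\{1,\sqrt{\nu/h}\}\rceil$ and $\tau=bh$. Then $\nu/b\le\tau\le h+\sqrt{\nu h}$.

Consider a block of $3b$ steps starting at $i$. Let $\Delta$ be the mean of $z_j$ over its last third minus the mean over its first third. Let $\Omega$ be $\sqrt h$ times the sum, over its middle third, of the coordinate of $\eta_j$ that corresponds to $c$. Put $Y=\Delta\Omega/\tau$.

Both $\|\Delta\|_4$ and $\|\Omega\|_4$ are $O(\sqrt\tau)$, so $\|Y\|_2=O(1)$. Let $\mathcal F_i$ be generated by $x_0$ and all noises before step $i$. By (25),

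$$\big\|\,\mathbb E[Y\mid\mathcal F_i]+[c,x_i]d\,\big\|_2=O(\sqrt\tau).$$

Average $Y$ over the last $m=\lceil\tau^{-1/2}\rceil$ disjoint blocks. The differences $Y-\mathbb E[Y\mid\mathcal F_i]$ are orthogonal. The average therefore estimates $-[c,x_{\bar k}]d$ with $L^2$ error

$$O\big(m^{-1/2}+\sqrt\tau+\sqrt{m\tau}\big)=O(\tau^{1/4}).$$

The mean of the last $b$ outputs estimates $x_{\bar k}d$ with error $O(\sqrt\tau)$. Since $xcd=c\,xd-[c,x]d$, we obtain an estimate of $x_{\bar k}cd$ with mean square error $O(\sqrt\tau)$, as required.

If the $m$ blocks do not fit in the horizon, then $\tau$ is bounded below, and the claim follows from $\|x_{\bar k}\|_2=O(1)$. ∎
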